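# Safe Non-Convex Learning with an Optimal Number of Feasibility Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth non-convex function over an unknown polytope with $m$ constraints in $\mathbb R^d$. Gradients and constraint values are noisy, and no iterate may leave the polytope. The Reliable Frank-Wolfe method of Fereydounian et al. reaches Frank-Wolfe gap $\epsilon$ with $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(d^2\epsilon^{-4}\log(1/\delta))$ feasibility queries, where $\delta$ is the failure probability. Under the same assumptions, we give a method that uses $O(\epsilon^{-3}+\epsilon^{-2}\log^2(1/\delta))$ stochastic gradients and
$$O\big(d\,(d+\log(m/\delta))\,(\epsilon^{-2}+r_0^{-2})\big)$$
feasibility queries. Here $r_0$ is the distance by which a feasibility query may leave the polytope. For $2d\le m\le e^d$, we prove that this number of feasibility queries is minimax optimal up to an absolute constant. The term $r_0^{-2}$ is the unavoidable cost of exploring safely. A refined bound is optimal up to a factor $O(\log m)$ for every $m\ge d+2$. The method solves polynomially many linear programs. From a strictly feasible start, a variant depends only logarithmically on $1/r_0$ and can keep every query feasible.

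## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal D}f(x),\tag{1}$$
where $f$ is smooth and possibly non-convex and $\mathcal D\subset\mathbb R^d$ is a polytope. Neither is given explicitly. A stochastic first-order oracle (SFO) returns noisy gradients of $f$, and a noisy feasibility oracle (NFO) returns noisy values of the constraints. All iterates must lie in $\mathcal D$, and all NFO queries must lie within distance $r_0$ of it. This *safe learning* model describes the tuning of a physical system whose operating limits must be discovered by experiment.

Fereydounian, Shen, Mokhtari, Karbasi and Hassani [1] showed that an $\epsilon$-stationary point can be found safely with $\tilde O(\epsilon^{-3})$ SFO queries, the best order known even when $\mathcal D$ is given. Their method makes $\tilde O(d^2/\epsilon^4)$ NFO queries, so learning the constraints costs more than optimizing. This raises the following question:

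> *How many feasibility queries does safe non-convex learning need, and can that number be attained without extra gradients?*

We answer it with a method that we call Survey Frank-Wolfe (Survey-FW) and a matching lower bound.

**Table 1.** Safe learning over an unknown polytope, for $2d\le m\le e^d$. Parameters other than $d,\epsilon,r_0$ are fixed.

| Ref. | Objective | Gradients | SFO complexity | NFO complexity |
|---|---|---|---|---|
| [1] | non-convex | stochastic | $\tilde O(\epsilon^{-3})$ | $\tilde O(d^2r_0^{-2}\epsilon^{-4})$ |
| Theorem 1 | non-convex | stochastic | $O(\epsilon^{-3})$ | $O(d^2\epsilon^{-2}+d^2r_0^{-2})$ |
| [1] | non-convex | exact | $O(\epsilon^{-2})$ | $\tilde O(d^2r_0^{-2}\epsilon^{-2})$ |
| Theorem 1 | non-convex | exact | $O(\epsilon^{-2})$ | $O(d^2\epsilon^{-2}+d^2r_0^{-2})$ |
| Theorem 2 | linear, known | exact | unlimited | $\Omega(d^2\epsilon^{-2}+d^2r_0^{-2})$ |

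**Our contributions.** Theorem 1 lowers the NFO complexity in the main theorem of [1] from order $\epsilon^{-4}$ to order $\epsilon^{-2}$. It turns the factor $r_0^{-2}$ into an additive term and removes the vertex condition number on which the constants of [1] depend. Stationarity holds with high probability, whereas [1] obtains it in expectation. Theorem 2 gives a lower bound that matches in the dimension, accuracy, confidence, noise level, Slater margin and $r_0$ simultaneously. Together, the two theorems show that the dimension factor is $d\min\{d,m-d\}$, up to a factor $O(\log m)$. Theorem 3 treats a strictly feasible start.

Two ingredients are central. The first is an experimental design on a polytope that has the optimal sample size and is computed by linear programming, although the polytope may have exponentially many vertices. The second is a family of polytopes on which any safe query far from the starting point already solves a hard estimation problem.

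**Related Work.** Usmanova, Krause and Kamgarpour [2] introduced the model for convex $f$ and used $\tilde O(d^3/\epsilon^2)$ NFO queries. Log-barrier methods [3] handle general smooth constraints, at a cost of order $\epsilon^{-7}$ in the non-convex case. We know of no improvement on the non-convex bound of [1].

In online learning, Chaudhary and Kalathil [4] explore near a safe point and then optimize over a conservative set; see [5] for some non-convex losses. We also explore first. Exploration near the start, run for long enough, would already give the exponent 2, but with the product $r_0^{-2}\epsilon^{-2}$ in place of the optimal sum. Hutchinson, Chen and Alizadeh [6] treat convex losses, known offsets and a strictly feasible start. They obtain regret $\tilde O(d\sqrt T)$, or $\tilde O(d^{3/2}\sqrt T)$ in polynomial time. These bounds correspond to $\tilde O(d^2/\epsilon^2)$ and $\tilde O(d^3/\epsilon^2)$ queries. Contraction toward a safe point, which we use in Lemma 1, is standard in this literature. Zuo and Stradi [7] separate the initial margin from the Slater margin in lower bounds for constrained MDPs. Abronin, Gasnikov and Dvinskikh [8] prove upper and lower bounds for noisy convex constraints with two-point feedback and no safety requirement.

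For a *known* action set, Maiti, Xu and Jamieson [9] show that $(d^2+d\log(1/\delta))/\epsilon^2$ is the worst-case cost of finding an $\epsilon$-best arm in a linear bandit. They also prove lower bounds for products of simplices. Our Lemma 3 is a variant of those bounds, proved with a stopping argument as in [10, Ch. 24]. Our design modifies Wynn's algorithm [11] for Kiefer–Wolfowitz designs [12]. Gaussian linear programs are used for experimental design in [13], and designs that cover most points of a distribution appear in [14]. The optimization phase is SPIDER Frank-Wolfe [15, 16, 17], followed by the validation step of [18].

**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\|\phi\|_S=\sup_{x\in S}|\phi(x)|$. Put $n=d+1$ and $\tilde x=(x,1)\in\mathbb R^n$.

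A *design* $\pi$ is a finitely supported probability distribution on $\mathbb R^d$ for which $V_\pi=\sum_x\pi(x)\tilde x\tilde x^\top$ is invertible. The *leverage* of $x$ is $\tilde x^\top V_\pi^{-1}\tilde x$. A random vector $\zeta$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. For a finite set $Y\subset\mathbb R^n$, let $|u|_Y=\max_{y\in Y}|\langle u,y\rangle|$ and $\operatorname{rad}Y=\max_{y\in Y}\|y\|$.

## 2 Problem Formulation

Write $\mathcal D=\{x:Ax\le b\}$ with $A\in\mathbb R^{m\times d}$. The *slacks* are $s_i(x)=b_i-\langle a_i,x\rangle$, and $s=\min_is_i$. The learner knows a point $x_0\in\mathcal D$ and the constants below, but not $A$ or $b$.

**Assumption 1.** The function $f$ is differentiable, $\|\nabla f\|\le M$ on $\mathcal D$, and $f(x_0)-\min_{\mathcal D}f\le\Delta$.

**Assumption 2.** The SFO returns $G(x,\xi)$, and one sample $\xi$ may be used at two points. On $\mathcal D$, we have $\mathbb E\,G(x,\xi)=\nabla f(x)$, the map $G(\cdot,\xi)$ is $L_0$-Lipschitz, and $\|G(x,\xi)-\nabla f(x)\|\le\sigma_0$ almost surely.

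**Assumption 3.** The diameter of $\mathcal D$ is at most $\Lambda$. Some unknown point $z$ satisfies $s(z)\ge\tau>0$. The start satisfies $s(x_0)\ge\tau_0$, where $0\le\tau_0\le\tau$.

**Assumption 4.** At $x$, the NFO returns $Ax-b+\theta$. The noise $\theta$ is independent of the past, and each of its coordinates is $\sigma$-sub-Gaussian, with $\sigma>0$.

One may always take $\Delta=M\Lambda$ and $\tau_0=0$. The margin $\tau$ is also a hypothesis of the full theorem statements in the appendix of [1]. Thus we assume nothing beyond [1]. Assumption 2 implies that $\nabla f$ is $L_0$-Lipschitz.

For a convex set $S$, the Frank-Wolfe gap is $V_S(x,f)=\max_{v\in S}\langle\nabla f(x),x-v\rangle$. We call an algorithm *$(\epsilon,\delta)$-reliable* if, on every instance, the following hold together with probability at least $1-\delta$:

1. All iterates, including the SFO query points and the output $\hat x$, lie in $\mathcal D$.
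2. All NFO queries lie within distance $r_0$ of $\mathcal D$.
3. $V_{\mathcal D}(\hat x,f)\le\epsilon$.

As in [1], complexities are deterministic bounds on the number of queries. Throughout, $d\ge2$, $0<r_0\le\Lambda$, $0<\epsilon\le M\Lambda$ and $0<\delta\le1/2$. We set
$$h=\min\Big\{d,\ \log\binom md\Big\},\qquad H=h+\log\frac m\delta .$$

## 3 Algorithm

Survey-FW makes its NFO queries in two batches. The first batch stays near $x_0$ and yields a coarse inner approximation $K$ of $\mathcal D$. The second is spread over $K$ and yields a fine inner approximation $P$. The method then optimizes over $P$.

Both batches use the following least-squares routine. **Fit**$(\pi,N)$ queries each point $x$ in the support of $\pi$ exactly $\lceil N\pi(x)\rceil$ times and averages the answers to get $\bar y(x)$. For each $i$, it returns the affine function $\hat s_i$ that minimizes $\sum_x\pi(x)(\hat s_i(x)+\bar y_i(x))^2$.

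The parameters are as follows, where $C_0$ is a sufficiently large absolute constant:
$$\gamma=\frac{\tau\epsilon}{6M\Lambda},\qquad N_1=\frac{C_0\sigma^2\Lambda^2dH}{\tau^2r_0^2},\qquad N_2=\frac{C_0\sigma^2dH}{\gamma^2},$$
$$\nu=\frac{\epsilon}{36\Lambda},\qquad q=\max\{1,\lceil\sigma_0/\nu\rceil\},\qquad\eta=\min\Big\{1,\frac{\nu}{L_0\Lambda}\Big\},$$
$$E=\Big\lceil\max\Big\{\frac{\Delta+\epsilon}{q\eta\nu\Lambda},\log\frac9\delta\Big\}\Big\rceil,\qquad T=Eq,\qquad\ell=\Big\lceil\log_2\frac9\delta\Big\rceil .$$

**Algorithm 1 (Survey-FW).**

1. Let $\pi_0$ be uniform on the $2d$ points $x_0\pm r_0e_j$. Run Fit$(\pi_0,N_1)$ and set $K=\{x:\min_i\hat s_i(x)\ge\tau/3\}$.
2. Let $\pi=$ Design$(K,\delta/3)$. Run Fit$(\pi,N_2)$. With the new estimates, set $P=\{x:\min_i\hat s_i(x)\ge2\gamma\}$.
3. Let $x_1$ be the projection of $x_0$ on $P$. For $t=1,\dots,T$:
   - If $q$ divides $t-1$, let $g_t$ be the average of $G(x_t,\xi)$ over $q^2$ fresh samples.
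   - Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $G(x_t,\xi)-G(x_{t-1},\xi)$ over $q$ fresh samples.
   - Choose $v_t\in\arg\min_{v\in P}\langle g_t,v\rangle$ and set $x_{t+1}=x_t+\eta(v_t-x_t)$.
4. Draw $\ell$ candidates independently and uniformly from $x_1,\dots,x_T$. At each candidate $x$, average $\lceil2q^2\log(18\ell/\delta)\rceil$ fresh gradients to get $\bar g$. Return the candidate with the smallest value of $\max_{v\in P}\langle\bar g,x-v\rangle$.

If an estimated set is unbounded or has empty interior, the algorithm stops and returns $x_0$.

A classical optimal design has leverage $O(d)$ at every point of $K$. Checking this means maximizing a convex quadratic over a polytope, which is NP-hard in general. Our subroutine checks only the vertices exposed by random directions.

**Subroutine 2 (Design$(K,\beta)$).** Put $p=\beta/(16m)$ and $U=3n\log(4n)$.

1. Let $\pi$ be uniform on a 2-approximate barycentric spanner of $K$ (Lemma 5(a)).
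2. Draw $\lceil p^{-1}\log(2U/\beta)\rceil$ fresh standard Gaussian vectors $w\in\mathbb R^n$. For each, solve two linear programs to find a vertex $x(w)$ of $K$ that maximizes $|\langle w,V_\pi^{-1/2}\tilde x\rangle|$. Break ties by a fixed rule.
3. If every $x(w)$ has leverage at most $4n$, return $\pi$. Otherwise pick one with larger leverage, multiply $\pi$ by $1-\frac1{2n}$, add mass $\frac1{2n}$ at that vertex, and go to step 2.

## 4 Analysis

We first state the safety and convergence guarantees and then the main results. The proofs are in the appendix. The geometric part of the analysis rests on one notion.

**Definition 1.** A set $K$ *controls* a set $S$ if $\|\phi\|_S\le3\|\phi\|_K$ for every affine function $\phi$.

**Lemma 1.** Let $Z$ be convex, let $S=\mathcal D\cap Z$, and let $z\in S$ satisfy $s(z)\ge a>0$. Suppose that affine functions $\hat s_i$ satisfy $\|\hat s_i-s_i\|_S\le\alpha$ for all $i$, where $0<\alpha\le a/6$. Put $\lambda=3\alpha/a$ and $\hat S=\{x\in Z:\min_i\hat s_i(x)\ge2\alpha\}$. Then
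$$(1-\lambda)S+\lambda z\ \subseteq\ \hat S\ \subseteq\ S,$$
and $\hat S$ controls $S$.

This lemma takes the place of the geometric shrinkage of [1]. It does not track vertices, so no condition number enters.

### 4.1 Safety Analysis

Design may overlook vertices of large leverage. The next result shows that they are harmless, even for non-Gaussian noise.

**Proposition 1.** Let $K$ be a polytope with nonempty interior, and let $h_K\ge\min\{d,\log|\operatorname{Vert}K|\}$. Let $\alpha>0$, $0<\beta\le1/2$ and $\pi=$ Design$(K,\beta)$. Suppose that, for a large enough absolute constant $C$,
$$N\ge C\sigma^2d\,\big(h_K+\log(m/\beta)\big)/\alpha^2 .$$
Then, with probability at least $1-\beta$, Fit$(\pi,N)$ satisfies $\|\hat s_i-s_i\|_K\le\alpha$ for all $i$. It always makes at most $N+O(d\log d)$ queries, all in $K$. Design solves $\tilde O(d^2+dm/\beta)$ linear programs.

After the first batch, $K$ lies in $\mathcal D$ and controls it. Safe queries in $K$ therefore determine the slacks on all of $\mathcal D$, with a loss of only a factor 3.

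**Proposition 2.** With probability at least $1-2\delta/3$, Algorithm 1 reaches step 3, $K\subseteq\mathcal D$, and
$$(1-\lambda)\mathcal D+\lambda z\subseteq P\subseteq\mathcal D,\qquad\lambda=\frac{\epsilon}{2M\Lambda}.\tag{2}$$

### 4.2 Convergence Analysis

Suppose (2) holds, and let $x\in P$ and $v\in\mathcal D$. The point $v'=(1-\lambda)v+\lambda z$ lies in $P$, and $|\langle\nabla f(x),v-v'\rangle|\le\lambda M\Lambda$. Hence
$$V_{\mathcal D}(x,f)\le V_P(x,f)+\epsilon/2 .\tag{3}$$
It remains to optimize over the known set $P$.

**Proposition 3.** Conditionally on any $P$ that satisfies (2), all iterates of steps 3 and 4 lie in $P$, and $V_P(\hat x,f)\le\epsilon/2$ with probability at least $1-\delta/3$.

### 4.3 Main Result

**Theorem 1.** Under Assumptions 1–4, Survey-FW is $(\epsilon,\delta)$-reliable. Its NFO complexity is at most
$$C\,\frac{\sigma^2\Lambda^2}{\tau^2}\Big(\frac{M^2}{\epsilon^2}+\frac1{r_0^2}\Big)\,dH+Cd\log d,\tag{4}$$
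and its SFO complexity is at most
$$C\Big(1+\frac\Delta\epsilon\Big)\Big(1+\frac{L_0\Lambda^2}\epsilon\Big)\Big(1+\frac{\sigma_0\Lambda}\epsilon\Big)+C\Big(1+\frac{\sigma_0\Lambda}\epsilon\Big)^2\log^2\frac2\delta.\tag{5}$$
It computes one projection and solves $T+\tilde O(d^2+dm/\delta)$ linear programs.

With exact gradients, $\sigma_0=0$ and (5) has order $\epsilon^{-2}$. We turn next to the lower bound.

**Theorem 2.** Let $m\ge d+2$, $\epsilon\le M\Lambda/32$, $\delta\le1/10$ and $\Delta=M\Lambda$. Every $(\epsilon,\delta)$-reliable algorithm has NFO complexity at least
$$c\,\sigma^2\left(\frac{M^2\Lambda^2}{\tau^2\epsilon^2}+\frac1{(\tau_0+\tau r_0/\Lambda)^2}\right)d\,\Big(\min\{d,m-d\}+\log\frac1\delta\Big).\tag{6}$$
This holds even if $f$ is a known linear function, the noise is Gaussian, and only one constraint is unknown.

**Corollary 1.** In the setting of Theorem 2, let $\tau_0=0$ and $\epsilon\le\sigma M\Lambda/\tau$. If $2d\le m\le e^d$, the minimax NFO complexity is, up to absolute constants,
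$$\frac{\sigma^2\Lambda^2}{\tau^2}\Big(\frac{M^2}{\epsilon^2}+\frac1{r_0^2}\Big)\,d\,\Big(d+\log\frac1\delta\Big).$$
For every $m\ge d+2$, the bound (4) is optimal up to a factor $O(\log m)$.

When the start has positive slack, the term $r_0^{-2}$ can be replaced by a logarithm.

**Theorem 3.** Suppose $\tau_0>0$, and let $J=\lceil\log_2(\sqrt d\,\Lambda/r_0)\rceil$. A variant of Survey-FW is $(\epsilon,\delta)$-reliable, with SFO complexity at most (5) and NFO complexity at most
$$C\,\frac{\sigma^2M^2\Lambda^2}{\tau^2\epsilon^2}\,dH+CJ\Big(\frac{\sigma^2}{\tau_0^2}\,d\Big(d+\log\frac{mJ}\delta\Big)+d\log d\Big).$$
On the success event, all its queries lie in $\mathcal D\cup B(x_0,r_0)$.

In particular, if a bound $L_A\ge\max_i\|a_i\|$ is known, the choice $r_0=\tau_0/L_A$ makes every query feasible.

**Remark 1 (convex objectives).** By (2), $\min_Pf\le\min_{\mathcal D}f+\epsilon/2$. For convex $f$, one may replace steps 3 and 4 by averaged projected stochastic gradient descent on $P$. Its expected error after $T$ steps is $O((M+\sigma_0)\Lambda/\sqrt T)$ [19]. Both complexities then have order $\epsilon^{-2}$, whereas the stochastic convex result of [1] uses order $\epsilon^{-4}$ NFO queries.

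## Conclusion

The feasibility cost of safe non-convex learning over a polytope is the sum of an estimation cost of order $\epsilon^{-2}$ and an exploration cost that does not depend on $\epsilon$. Two batches of queries attain both. A factor $O(\log m)$ remains between our bounds outside the range $2d\le m\le e^d$, and we have not shown that the factor $J$ in Theorem 3 is necessary. Our SFO bound has the order known for explicit constraints [16, 17]; we prove no SFO lower bound.

## Appendix A. Proof of Lemma 1

Let $x\in S$ and $x'=(1-\lambda)x+\lambda z$. Then $x'\in S$ and $s_i(x')\ge\lambda a=3\alpha$, so $\hat s_i(x')\ge2\alpha$ for all $i$. This proves the first inclusion. Taking $x=z$ shows that $z\in\hat S$.

Suppose that $x\in\hat S\setminus\mathcal D$. Since $s(z)>0>s(x)$, the segment $[z,x]\subseteq\hat S$ contains a point $y$ with $s(y)=0$. Then $y\in S$ and $s_i(y)=0$ for some $i$. Thus $\hat s_i(y)\le\alpha$, which contradicts $y\in\hat S$. This proves the second inclusion.

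Finally, let $\phi$ be affine and $x\in S$. We have $\phi(x)=(\phi(x')-\lambda\phi(z))/(1-\lambda)$ with $x',z\in\hat S$. Since $\lambda\le1/2$, it follows that $|\phi(x)|\le3\|\phi\|_{\hat S}$. ∎

## Appendix B. Safety Analysis

### B.1 Polytope Estimation

**Lemma 2.** For a fixed design $\pi$, the output of Fit$(\pi,N)$ satisfies
$$\hat s_i(x)-s_i(x)=\frac\sigma{\sqrt N}\,\langle\zeta_i,V_\pi^{-1/2}\tilde x\rangle\qquad(x\in\mathbb R^d),$$
where each $\zeta_i$ is a 1-sub-Gaussian vector.

*Proof.* Let $\bar\theta_i(x)$ be the average noise at a support point $x$. The normal equations give the formula with
$$\zeta_i=-\frac{\sqrt N}\sigma\sum_x\pi(x)\,\bar\theta_i(x)\,V_\pi^{-1/2}\tilde x .$$
For fixed $i$, the variables $\bar\theta_i(x)$ are independent and $\sigma/\sqrt{N\pi(x)}$-sub-Gaussian. Therefore
$$\log\mathbb Ee^{\langle u,\zeta_i\rangle}\le\tfrac12\sum_x\pi(x)\langle u,V_\pi^{-1/2}\tilde x\rangle^2=\tfrac12\|u\|^2.\qquad∎$$

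### B.2 Proof of Proposition 1

*Termination.* Let the columns of $X$ be the lifted spanner points, so that the initial matrix is $V_0=XX^\top/n$. Every $x\in K$ has $\tilde x=Xu$ with $\|u\|_\infty\le2$. Hence $\tilde x^\top V_0^{-1}\tilde x=n\|u\|^2\le4n^2$. Every design on $K$ therefore satisfies $\operatorname{tr}(V_0^{-1}V_\pi)\le4n^2$. By the AM–GM inequality, $\det V_\pi\le(4n)^n\det V_0$.

An update at a point of leverage $L>4n$ multiplies the determinant by
$$\Big(1-\frac1{2n}\Big)^n\Big(1+\frac L{2n-1}\Big)\ge\frac32 .$$
So step 2 of Design runs at most $1+n\log(4n)/\log(3/2)\le U$ times, and the support has at most $n+U$ points. Together with Lemma 5(a), this gives the stated numbers of queries and linear programs.

*What the test certifies.* Call $\pi$ *bad* if $x(w)$ has leverage above $4n$ with probability greater than $p$ over $w$. Conditionally on the past, a bad design passes a test with probability at most $\beta/(2U)$. The returned design is therefore bad with probability at most $\beta/2$.

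Fix a returned design that is not bad, and put
$$Y=\{V_\pi^{-1/2}\tilde x:x\in\operatorname{Vert}K\},\qquad Y_0=\{y\in Y:\|y\|^2\le4n\}.$$
Then $|w|_Y=|w|_{Y_0}$ with probability at least $1-p$. Applying Lemma 4 to $Y_0$ gives
$$\mathbb P\{|w|_Y>Q\}\le2p,\qquad Q=C\sqrt{d\,(h_K+\log(1/p))}.\tag{7}$$

*From Gaussian directions to the actual noise.* Let $R=\operatorname{rad}Y$. For a standard normal variable $g$ and $u\ge0$, the Cauchy–Schwarz inequality gives
$$\tfrac12=\mathbb E\big[\mathbf 1_{\{g>u\}}e^{ug-u^2/2}\big]\le\big(\mathbb P\{g>u\}\,e^{u^2}\big)^{1/2}.$$
Thus $\mathbb P\{|g|>u\}\ge e^{-u^2}/2$. Applying this to a longest vector of $Y$ and using (7), we obtain $e^{-Q^2/R^2}\le4p$. Since $p\le1/16$,
$$R\sqrt{\log(1/p)}\le\sqrt2\,Q,\qquad\text{and in particular }R\le Q .$$

By (7), a median of $|w|_Y$ is at most $Q$. The map $w\mapsto|w|_Y$ is $R$-Lipschitz, so its variance is at most $R^2$ by the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation. Hence $\mathbb E|w|_Y\le2Q$.

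Lemma 5(b) with $u=\sqrt{\log(1/p)}$ now gives $|\zeta_i|_Y\le CQ$ with probability at least $1-2p$, for each $i$. The absolute value of an affine function on $K$ is largest at a vertex. By Lemma 2,
$$\|\hat s_i-s_i\|_K\le C\sigma Q/\sqrt N\le\alpha .$$
The total failure probability is at most $\beta/2+2mp\le\beta$. ∎

### B.3 Proof of Proposition 2

Translate so that $x_0=0$. Then $V_{\pi_0}=\operatorname{diag}(r_0^2I_d/d,\,1)$, so every $x\in\mathcal D$ has leverage
$$1+d\|x\|^2/r_0^2\le2d\Lambda^2/r_0^2 .$$
The polytope $\mathcal D$ has at most $\binom md$ vertices. Apply Lemmas 2 and 4 to these vertices and take a union bound over $i$. With probability at least $1-\delta/3$, the first estimates satisfy
$$\max_i\|\hat s_i-s_i\|_{\mathcal D}\le\frac{C\sigma\Lambda}{r_0}\sqrt{\frac{dH}{N_1}}\le\frac\tau6 .$$
By Lemma 1 with $Z=\mathbb R^d$ and $a=\tau$, the set $K$ lies in $\mathcal D$ and controls it. It contains $(\mathcal D+z)/2$, so it has nonempty interior.

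Condition on such a $K$. It is defined by $m$ inequalities, so Proposition 1 applies with $h_K=h$, $\beta=\delta/3$ and $\alpha=\gamma/3$. With probability at least $1-\delta/3$, the second estimates have error at most $\gamma/3$ on $K$, and hence at most $\gamma$ on $\mathcal D$. Since $\gamma\le\tau/6$, Lemma 1 gives (2) with $\lambda=3\gamma/\tau$. ∎

## Appendix C. Convergence Analysis

*Proof of Proposition 3.* The iterates lie in $P$ by convexity. By (2), $\|x_1-x_0\|\le\lambda\Lambda$, so $f(x_1)-\min_Pf\le\Delta+\epsilon$.

*Descent.* Put $\chi_t=\|g_t-\nabla f(x_t)\|$. The choice of $v_t$ gives
$$\langle\nabla f(x_t),v_t-x_t\rangle\le-V_P(x_t,f)+\Lambda\chi_t .$$
By smoothness,
$$f(x_{t+1})\le f(x_t)-\eta V_P(x_t,f)+\eta\Lambda\chi_t+\tfrac12L_0\eta^2\Lambda^2 .$$
Summing over $t$ and using the values of $T$ and $\eta$, we obtain
$$\frac1T\sum_{t=1}^TV_P(x_t,f)\le\frac32\nu\Lambda+\frac\Lambda T\sum_{t=1}^T\chi_t.\tag{8}$$

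*Gradient error.* Split the iterations into $E$ epochs of length $q$, and condition on the history before one epoch. For $t$ in that epoch, $g_t-\nabla f(x_t)$ is a sum of martingale differences. The first $q^2$ have norm at most $\sigma_0/q^2\le\nu/q$. There are at most $q^2$ others, each of norm at most $2L_0\eta\Lambda/q\le2\nu/q$. The squares of these bounds sum to at most $5\nu^2$.

Lemma 5(c) gives the conditional bound $\mathbb P\{\chi_t\ge u\nu\}\le2e^{-u^2/10}$. Thus, conditionally,
$$\mathbb Ee^{\chi_t/\nu}\le1+2\int_{\mathbb R}e^{u-u^2/10}\,du=1+2\sqrt{10\pi}\,e^{5/2}\le e^5 .$$
By Jensen's inequality, the same bound holds with $\chi_t$ replaced by its average over the epoch. Conditioning successively on the epochs yields
$$\mathbb E\exp\Big(\frac1{q\nu}\sum_{t=1}^T\chi_t\Big)\le e^{5E}.$$
By Markov's inequality, $\frac1T\sum_t\chi_t\le6\nu$ except with probability $e^{-E}\le\delta/9$. The right side of (8) is then at most $8\nu\Lambda$.

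*Validation.* The gaps are nonnegative, so on this event at least half of the iterates have gap at most $16\nu\Lambda$. One of them is drawn as a candidate, except with probability $2^{-\ell}\le\delta/9$. By Lemma 5(c) and $\sigma_0\le q\nu$, all $\ell$ averaged gradients have error at most $\nu$, except with probability $\delta/9$. Each estimated gap is then within $\nu\Lambda$ of the true one. Therefore $V_P(\hat x,f)\le18\nu\Lambda=\epsilon/2$. ∎

## Appendix D. Proofs of the Main Results

### D.1 Proof of Theorem 1

The events of Propositions 2 and 3 hold together with probability at least $1-\delta$. The first batch lies in $B(x_0,r_0)$, the second lies in $K\subseteq\mathcal D$, and the iterates lie in $P\subseteq\mathcal D$. By (3), $V_{\mathcal D}(\hat x,f)\le\epsilon$.

The number of NFO queries is always at most $N_1+N_2+O(d\log d)$, which gives (4). Each epoch uses at most $3q^2$ gradient evaluations, and validation uses $O(q^2\log^2(2/\delta))$. The total is at most
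$$\frac{3q(\Delta+\epsilon)}{\eta\nu\Lambda}+Cq^2\log^2\frac2\delta,$$
which gives (5). The number of linear programs follows from Proposition 1. ∎

### D.2 Proofs of Theorem 2 and Corollary 1

Let $d'=d-1$ and $k=\min\{d-1,m-d-1\}$. Then $d'\ge d/2$ and $k\ge\frac12\min\{d,m-d\}$.

Split $\mathbb R^{d'}$ into $k$ coordinate blocks of dimensions $d_j\ge d'/(2k)$. In each block take a regular simplex centered at the origin whose vertices have norm $k^{-1/2}$. Let $W$ be the product of these simplices. It has the form
$$W=\{y:\langle c_i,y\rangle\le1,\ i=1,\dots,d'+k\},$$
and its vertices are unit vectors.

Let $\omega$ be a uniformly random vertex of $W$. Its blocks $\omega_j$ are independent and centered, and
$$\mathbb E\,\omega_j\omega_j^\top=\frac1{kd_j}I\preceq\frac2{d'}I.\tag{9}$$

**Lemma 3.** A procedure makes at most $N$ adaptive queries $u$ in the unit ball of $\mathbb R^{d'}$. Each query returns $\mu\langle\omega,u\rangle$ plus independent standard Gaussian noise. The procedure outputs a vector $\hat\omega$. Suppose that $\|\hat\omega\|\le1$ and $\langle\hat\omega,\omega\rangle\ge7/8$ with probability at least $1-\delta$, where $\delta\le1/10$. Then
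$$N\mu^2\ge c\,d'\,\big(k+\log(1/\delta)\big).$$

*Proof.* On success, $\|\hat\omega-\omega\|\le1/2$. Projection on $W$ preserves this inequality. We may therefore assume that $\hat\omega\in W$ always, and that $\langle\hat\omega,\omega\rangle\ge1/2$ with probability at least $1-\delta$. Let $\mathbb P$ be the joint law of $\omega$, the transcript and the output.

*The confidence term.* Let $\mathbb Q$ be the same law when the answers are pure noise. Under $\mathbb Q$, the vector $\omega$ is independent of the queries and the output. The chain rule and (9) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{\mu^2}2\,\mathbb E_{\mathbb Q}\sum_u\langle\omega,u\rangle^2\le\frac{N\mu^2}{d'},$$
where the sum runs over the queries. Under $\mathbb Q$, the variable $1+\langle\hat\omega,\omega\rangle$ is nonnegative with mean 1. So the event $F=\{\langle\hat\omega,\omega\rangle<1/2\}$ has $\mathbb Q(F)\ge1/3$, while $\mathbb P(F)\le\delta$. By data processing,
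$$\frac{N\mu^2}{d'}\ge\frac13\log\frac1\delta-\log2.\tag{10}$$

*The dimension term.* Call block $j$ *heavy* if $\sum_u\|u_j\|^2>10N/k$. At most $k/10$ blocks are heavy. Define
$$X_j=k\,\langle\hat\omega_j,\omega_j\rangle\,\mathbf 1\{j\text{ is not heavy}\}\in[-1,1].$$
We have $\mathbb E_{\mathbb P}\langle\hat\omega,\omega\rangle\ge\frac12(1-\delta)-\delta\ge0.35$, and the heavy blocks contribute at most $0.1$. Hence $\mathbb E_{\mathbb P}X_j\ge1/4$ for some $j$.

Fix this $j$. Modify the procedure so that it stops and outputs $0$ just before any query that would make block $j$ heavy. For the modified procedure, $k\langle\hat\omega_j,\omega_j\rangle$ equals $X_j$. Let $\mathbb P_j$ be its law. Let $\mathbb Q_j$ be its law when the term $\mu\langle\omega_j,u_j\rangle$ is removed from every answer.

Under $\mathbb Q_j$, the block $\omega_j$ is independent of the queries and the output, so $X_j$ has mean zero. The total variation distance between the two laws is therefore at least $1/8$. Pinsker's inequality and (9) give
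$$\frac1{32}\le\mathrm{KL}(\mathbb Q_j\|\mathbb P_j)\le\frac{\mu^2}{d'}\,\mathbb E_{\mathbb Q_j}\sum_u\|u_j\|^2\le\frac{10N\mu^2}{kd'} .$$
Thus $N\mu^2/d'\ge k/320$. Since $k\ge1$, this bound absorbs the constant in (10), and the lemma follows. ∎

*Proof of Theorem 2.* Rescaling $x$ and $f$ preserves the slack values and the ratios $\epsilon/(M\Lambda)$ and $r_0/\Lambda$. So assume $M=1$ and $\Lambda=4$. Then $\epsilon\le1/8$ and $r_0\le4$. Write $x=(y,t)\in\mathbb R^{d'}\times\mathbb R$. Take $x_0=0$, $f(y,t)=-t$, exact gradients, and noise $\theta\sim\mathcal N(0,\sigma^2I_m)$.

We use two families of polytopes indexed by $\omega$. Each has $d'+k+2\le m$ constraints, and we repeat a known constraint to obtain exactly $m$. Only the last listed constraint depends on $\omega$, so the answers for the others can be simulated. Fix a reliable algorithm with NFO complexity $N$.

*The cost of accuracy.* Take the slacks
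$$\tau(1-\langle c_i,y\rangle),\qquad\tau(1+t),\qquad\tau\big(1+8\epsilon\langle\omega,y\rangle-t\big).$$
They all equal $\tau$ at $x_0$. The polytope lies in $W\times[-1,2]$, so its diameter is less than 4. The largest feasible $t$ is $1+8\epsilon$. A feasible point $(y,t)$ therefore has gap
$$1+8\epsilon-t\ge8\epsilon\,(1-\langle\omega,y\rangle).$$
So a successful output satisfies $\|y\|\le1$ and $\langle\omega,y\rangle\ge7/8$.

On the success event, all NFO queries have $\|y\|\le1+r_0\le5$. Stop the algorithm if it proposes any other query. A query with $\|y\|\le5$ can be answered by one query $u=y/5$ of Lemma 3, with $\mu=40\tau\epsilon/\sigma$. Taking $\hat\omega$ to be the $y$-part of the output gives the first term of (6).

*The cost of safety.* Put $\rho=\tau_0/\tau$. If $\rho>1/50$, the second term of (6) is at most a constant times the first. So let $\rho\le1/50$, and define $\mathcal D$ by the slacks
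$$25\tau(t+\rho-\langle c_i,y\rangle),\qquad25\tau(1-t),\qquad25\tau\big(\langle\omega,y\rangle-0.9\,t\big)+\tau_0 .$$
All of them are at least $\tau_0$ at $x_0$ and at least $\tau$ at $(0.85\,\omega,\,0.9)$. Every feasible point satisfies
$$\|y\|\le t+\rho\le1+\rho,\qquad\langle\omega,y\rangle\ge0.9\,(t+\rho)-\rho.\tag{11}$$
In particular, the diameter is less than 4.

By (11), every point $(y,t)$ within distance $r_0$ of $\mathcal D$ satisfies
$$\langle\omega,y\rangle\ge0.9\|y\|-2(r_0+\rho).$$
Set $R=80(r_0+\rho)$. If such a point has $\|y\|>R$, then $\langle\omega,y/\|y\|\rangle\ge7/8$.

Now simulate the algorithm. Answer each query with $\|y\|\le R$ by one query $u=y/R$ of Lemma 3, with
$$\mu=25\tau R/\sigma=2000\,(\tau r_0+\tau_0)/\sigma .$$
At the first query with $\|y\|>R$, stop without answering and output $\hat\omega=y/\|y\|$. On the success event of the algorithm, this output is successful.

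If no such query occurs, take the output $(y,t)$ of the algorithm and set $\hat\omega=y/(t+\rho)$, or $\hat\omega=0$ if $t+\rho\le0$. Since $(\omega,1)\in\mathcal D$, success implies $t\ge1-\epsilon\ge7/8$. Then (11) gives $\|\hat\omega\|\le1$ and
$$\langle\omega,\hat\omega\rangle\ge0.9-\tfrac87\rho\ge\tfrac78 .$$
The simulation thus succeeds with probability at least $1-\delta$. Lemma 3 gives the second term of (6). The larger of the two terms is at least half their sum. ∎

*Proof of Corollary 1.* Since $\epsilon\le\sigma M\Lambda/\tau$ and $H\ge\log d$, the last term of (4) is absorbed by the first. If $2d\le m\le e^d$, then $H\le2d+\log(1/\delta)$ and $\min\{d,m-d\}=d$. In general, $\binom md\le m^{m-d}$, so
$$H\le2\log m\,\big(\min\{d,m-d\}+\log(1/\delta)\big).$$
Both claims follow by comparing (4) with (6). ∎

### D.3 Proof of Theorem 3

We change only step 1 of Algorithm 1. Define
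$$Z_j=x_0+\frac{2^jr_0}{\sqrt d}\,[-1,1]^d\quad(0\le j<J),\qquad Z_J=\mathbb R^d,\qquad S_j=\mathcal D\cap Z_j .$$
If $x\in S_{j+1}$, then $(x+x_0)/2\in S_j$. For $j=J-1$ this uses $2^Jr_0/\sqrt d\ge\Lambda$. An affine function satisfies $\phi(x)=2\phi((x+x_0)/2)-\phi(x_0)$, so $S_j$ controls $S_{j+1}$.

Start with $K_{-1}=Z_0\subseteq B(x_0,r_0)$. In round $j=0,\dots,J$, apply Proposition 1 to $K_{j-1}$ with $h_K=d$, $\alpha=\tau_0/54$ and $\beta=\delta/(3J+3)$. Then set
$$K_j=\{x\in Z_j:\min_i\hat s_i(x)\ge\tau_0/3\}.$$

We claim that, as long as the rounds succeed, $\|\phi\|_{S_j}\le9\|\phi\|_{K_{j-1}}$ for every affine $\phi$. This holds for $j=0$ because $S_0\subseteq K_{-1}$. If it holds for $j$, the errors of round $j$ are at most $\tau_0/6$ on $S_j$. Apply Lemma 1 with $z=x_0$ and $a=\tau_0$. It shows that $K_j$ lies in $S_j$ and controls it. Also, $K_j$ has nonempty interior, because $x_0$ is interior to $S_j$. Since $S_j$ controls $S_{j+1}$, the claim holds for $j+1$.

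Thus, with probability at least $1-\delta/3$, all these queries lie in $\mathcal D\cup B(x_0,r_0)$, and $K=K_J$ is a polytope with $m$ inequalities that lies in $\mathcal D$, controls $\mathcal D$ and has nonempty interior. These are the only properties of $K$ used in the rest of the proof of Theorem 1. Adding the costs of the $J+1$ rounds to that of step 2 gives the stated bound. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 4.** Let $\zeta\in\mathbb R^n$ be 1-sub-Gaussian, let $Y\subset\mathbb R^n$ be finite, and let $0<p<1$. With probability at least $1-p$,
$$|\zeta|_Y\le C\operatorname{rad}Y\,\sqrt{\min\{n,\log|Y|\}+\log(2/p)} .$$

*Proof.* A union bound gives $\mathbb P\{|\zeta|_Y>u\operatorname{rad}Y\}\le2|Y|e^{-u^2/2}$. This suffices if $\log|Y|\le n$. Otherwise take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^n$ points. Then $|\zeta|_Y\le\|\zeta\|\operatorname{rad}Y\le2|\zeta|_{\mathcal N}\operatorname{rad}Y$, and we apply the union bound to $\mathcal N$. ∎

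**Lemma 5 (known results).**

(a) *Awerbuch and Kleinberg [20].* Let $K\subset\mathbb R^d$ be compact with nonempty interior. With $O(n^2\log n)$ linear optimizations over $K$, one can find $n$ points of $K$ such that every $\tilde x$ with $x\in K$ is a linear combination of their lifts with coefficients in $[-2,2]$. These points form a 2-approximate barycentric spanner.

(b) *Talagrand's comparison inequality; see [21, Theorems 8.5.5 and 8.6.1], applied to $Y\cup\{0\}$.* Let $\zeta\in\mathbb R^n$ be 1-sub-Gaussian, let $w$ be standard Gaussian, let $Y$ be finite, and let $u\ge0$. With probability at least $1-2e^{-u^2}$,
$$|\zeta|_Y\le C\big(\mathbb E|w|_Y+u\operatorname{rad}Y\big).$$

(c) *Pinelis [22, Theorem 3.5].* If martingale differences $X_j\in\mathbb R^d$ satisfy $\|X_j\|\le b_j$ for constants $b_j$, then for every $u>0$,
$$\mathbb P\Big\{\Big\|\sum_jX_j\Big\|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2\sum_jb_j^2}\Big).$$

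## References

[1] M. Fereydounian, Z. Shen, A. Mokhtari, A. Karbasi, and H. Hassani, "Safe learning under uncertain objectives and constraints," arXiv:2006.13326, 2020.

[2] I. Usmanova, A. Krause, and M. Kamgarpour, "Safe convex learning under uncertain constraints," in *AISTATS*, 2019.

[3] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," *JMLR*, vol. 25, 2024.

[4] S. Chaudhary and D. Kalathil, "Safe online convex optimization with unknown linear safety constraints," in *AAAI*, 2022.

[5] T.-J. Chang, S. Chaudhary, D. Kalathil, and S. Shahrampour, "Dynamic regret analysis of safe distributed online optimization for convex and non-convex problems," *TMLR*, 2023.

[6] S. Hutchinson, T. Chen, and M. Alizadeh, "Optimistic safety for online convex optimization with unknown linear constraints," arXiv:2403.05786, 2024.

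[7] Q. Zuo and F. E. Stradi, "Toward optimal regret in adversarial MDPs with stochastic hard constraints," arXiv:2610.12153, 2026.

[8] V. Abronin, A. Gasnikov, and D. Dvinskikh, "Gradient-free methods for stochastic convex optimization with stochastic functional constraints," arXiv:2609.35946, 2026.

[9] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for ε-best arm identification in linear bandits," arXiv:2605.15663, 2026.

[10] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[11] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Ann. Math. Statist.*, vol. 41, 1970.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[13] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, "An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits," in *NeurIPS*, 2020.

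[14] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *JMLR*, vol. 17, 2016.

[15] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[16] Z. Shen, C. Fang, P. Zhao, J. Huang, and H. Qian, "Complexities in projection-free stochastic non-convex minimization," in *AISTATS*, 2019.

[17] A. Yurtsever, S. Sra, and V. Cevher, "Conditional gradient methods via stochastic path-integrated differential estimator," in *ICML*, 2019.

[18] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[20] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

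[21] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
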